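# Double-Estimation-Friendly Inference for Measurement Error Models without Sparsity: A Sharp Reliability Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on one regression coefficient when the exposure and $p$ controls are observed with normal errors of known variance. The dimension $p$ is proportional to $n$, the covariance of the controls is unknown, and neither the $X$-model nor the $Y$-model is sparse. Let $r_1,\dots,r_p$ be the reliability ratios of the principal components of the controls, and put $p_{\rm eff}=\sum_j r_j^{-2}$. For Gaussian designs, we prove that root-$n$ inference is possible when $p_{\rm eff}/n$ stays below one and impossible when it stays above one. Below the threshold, we give an explicit score test that is valid when either model is misspecified and has effective sample size $n-p_{\rm eff}$ when both are linear. Above it, every test loses a power of $n$. For $p\ge n$ we determine the minimax exponent, which is a ratio of elliptic integrals. This last result includes linear regression without measurement error.

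## 1 Introduction

Regression adjustment often involves many controls that are measured no more accurately than the exposure. Dietary variables and gene expression levels are typical examples. Their effects may be spread over many coordinates, and their covariance is rarely known. The classical corrections (Fuller, 1987) are designed for a fixed number of covariates.

High-dimensional methods have relied on sparsity. Belloni, Chernozhukov and Kaul (2017) and Li, Li and Ma (2021) require it in both the outcome and the exposure regressions. With exact measurements, one sparse regression is enough (Zhu and Bradic, 2018; Bradic, Fan and Zhu, 2022; Liu, Wang and Wang, 2023). Shah and Bühlmann (2023) call a test double-estimation-friendly (DEF) if it is valid whenever one of the two regressions is correctly specified. Cui, Guo, Yang and Zhang (2024) propose a DEF test for a mismeasured exposure with exact controls. They allow one coefficient vector to be dense and leave the power in that case open.

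Less is known when both vectors are dense. Least squares applies to exact controls when $p<n$ (Cattaneo, Jansson and Newey, 2018). Methods for proportional dimension with $p>n$ typically use the population covariance of the controls (Celentano and Montanari, 2021; Chen, Liu and Mukherjee, 2024). For the related problem of explained variance under unknown covariance, Verzelen and Gassiat (2018) prove inconsistency when $p$ is polynomially larger than $n$, and Kong and Valiant (2018) construct consistent estimators by polynomial approximation. These results do not determine the optimal rate when $p\asymp n$, and they do not treat mismeasured controls.

This article determines when sparsity can be dropped altogether. There are three contributions.

First, we construct a DEF test that needs no sparsity and allows errors in all covariates, and we derive its local power. A control with reliability $r$ costs $r^{-2}$ degrees of freedom.

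Second, we show that root-$n$ inference is impossible once these costs exceed $n$. The lower bound holds locally around every such model. It rests on a prior for the covariance matrix under which the hidden directions are exactly Gaussian given the observed controls.

Third, we find the minimax exponent for $p\ge n$. To our knowledge it was not known even without measurement error.

Section 2 constructs the test and gives its asymptotic properties. Section 3 contains the threshold and the minimax rates. Section 4 lists what remains open. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Parameters may depend on $n$, and "w.h.p." means with probability tending to one. Constants do not depend on $n$.

## 2 Test Statistics Construction

Consider the models
$$
Y\text{-model: } Y_i=X_i\beta+g(Z_i)+\varepsilon_i,\qquad X\text{-model: } X_i=f(Z_i)+\eta_i,
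$$
with $Z_i\in\mathbb R^p$ and $i=1,\dots,n$. We observe $Y_i$ and
$$
W_i=X_i+U_i,\qquad V_i=Z_i+\tilde U_i .
$$
The errors $\varepsilon_i,\eta_i,U_i,\tilde U_i$ are centered normal with variances $\sigma_\varepsilon^2,\sigma_\eta^2,\sigma_U^2,\sigma^2I_p$. They are mutually independent and independent of $Z_1,\dots,Z_n$.

The constants $\sigma_U^2\ge0$ and $\sigma^2\ge0$ are known. Any known nonsingular error covariance for the controls takes this form after a linear change of coordinates. The case $\sigma=0$ is the observation scheme of Cui et al. (2024). We stack the observations into $Y,W\in\mathbb R^n$ and $Z,V\in\mathbb R^{n\times p}$.

We want a test of $H_0:\beta=\beta^*$ that is valid under either of the following models, with no sparsity assumption.

- (a) $g(z)=z^\top\gamma$, and $f$ is arbitrary.
- (b) $f(z)=z^\top\theta$, and $g$ is arbitrary.

Let $S=V^\top V/n$ be nonsingular, with $p<n$. For $0\le z<\lambda_{\min}(S)$, put
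$$
Q(z)=I_n-n^{-1}V(S-zI_p)^{-1}V^\top .
$$
This is the residual operator of ridge regression with the negative penalty $-z$. Define $\hat z$ by
$$
\hat z=\sigma^2\operatorname{tr}Q(\hat z)/n. \tag{1}
$$
The root exists and is unique, because $\operatorname{tr}Q(z)$ decreases from $n-p$ to $-\infty$. With $Q=Q(\hat z)$ and the pseudo-response $R=Y-W\beta^*$, define
$$
T_{DF}=\frac{W^\top QR+\sigma_U^2\beta^*\operatorname{tr}Q}{\big[\{\|QW\|^2\|QR\|^2+(W^\top Q^2R)^2\}/\operatorname{tr}Q^2\big]^{1/2}},
\qquad
\hat\beta=\frac{W^\top QY}{W^\top QW-\sigma_U^2\operatorname{tr}Q}.
$$
There is no tuning parameter.

**Remark 1.** The classical correction uses $z=\sigma^2$, and equation (1) subtracts less. Equations of this kind are used in random matrix theory to estimate population resolvents (Girko, 1995; Mestre, 2008). Here (1) also centers the score when one model is nonlinear.

### 2.1 Arbitrary Design

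The matrix $Z$ may be fixed or random. We use two conditions, in which $K>1$ is a constant.

- (A1) $|\beta|\le K$ and $\sigma_\varepsilon^2,\sigma_\eta^2\in[1/K,K]$. The coefficient vector of the linear model has norm at most $K$, and $\sum_i\{f(Z_i)^2+g(Z_i)^2\}=O_p(n)$.
- (A2) $\limsup p/n<1$, and w.h.p. $\hat z+c_0\le\lambda_{\min}(S)\le\lambda_{\max}(S)\le C_0$ for positive constants $c_0,C_0$.

Condition (A2) involves only observed quantities.

**Theorem 1.** *Suppose that (A1) and (A2) hold, together with model (a) or model (b). Under $H_0$, $T_{DF}\to N(0,1)$ in distribution.*

Inverting the test gives an asymptotically valid confidence region under either model.

### 2.2 Gaussian Design

A *Gaussian linear model* is one in which both (a) and (b) hold and the $Z_i$ are independent $N(0,\Sigma_Z)$. Fix $0<\underline\lambda<\bar\lambda$. Let $\mathcal P$ be the class of these models with
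$$
\underline\lambda I\preceq\Sigma_Z\preceq\bar\lambda I,\qquad |\beta|,\|\theta\|,\|\gamma\|\le K,\qquad \sigma_\varepsilon^2,\sigma_\eta^2\in[1/K,K].
$$
For the eigenvalues $\lambda_j$ of $\Sigma_Z$, define
$$
r_j=\frac{\lambda_j}{\lambda_j+\sigma^2},\qquad p_{\rm eff}=\sum_{j=1}^p r_j^{-2}.
$$
Also put
$$
v=\frac{(\sigma_\eta^2+\sigma_U^2+\sigma^2\|\theta\|^2)(\sigma_\varepsilon^2+\beta^2\sigma_U^2+\sigma^2\|\gamma\|^2)+(\sigma^2\theta^\top\gamma-\beta\sigma_U^2)^2}{\sigma_\eta^4}.
$$

**Theorem 2.** *Along any sequence in $\mathcal P$ with $\limsup p_{\rm eff}/n<1$, condition (A2) holds and*
$$
\sqrt{(n-p_{\rm eff})/v}\,(\hat\beta-\beta)\xrightarrow{d} N(0,1).
$$
*If $\beta=\beta^*+h\sqrt{v/(n-p_{\rm eff})}$ for a fixed $h$, then $T_{DF}\to N(h,1)$ in distribution.*

Since (A2) concerns $V$ alone, its verification also covers Gaussian controls with a nonlinear $f$ or $g$.

For example, take $p=0.4n$. Exact controls leave an effective sample size of $0.6n$. Controls with reliability $0.7$ leave about $0.18n$.

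## 3 Limits of Non-Sparse Inference

The effective sample size in Theorem 2 vanishes at $p_{\rm eff}=n$. The next theorem shows that no procedure keeps the root-$n$ rate beyond this point.

**Theorem 3.** *Let $P_0$ be any sequence in $\mathcal P$, with coefficient $\beta_0$, such that $p=O(n)$ and $\liminf p_{\rm eff}/n>1$. For $\epsilon>0$, let $\mathcal N_\epsilon$ consist of the Gaussian linear models whose parameters $\beta,\theta,\gamma,\sigma_\varepsilon^2,\sigma_\eta^2,\Sigma_Z$ are each within $\epsilon$ of those of $P_0$.*

*There are $\alpha<1/2$ and numbers $\beta_n$, with $|\beta_n-\beta_0|\ge n^{-\alpha}$ for large $n$, such that every sequence of tests $\varphi_n$ satisfies*
$$
\sup_{\mathcal N_\epsilon:\,\beta=\beta_0}\mathbb E\varphi_n+\sup_{\mathcal N_\epsilon:\,\beta=\beta_n}\mathbb E(1-\varphi_n)\ge1-o(1).
$$
*This remains true if $\Sigma_Z$ may differ from its value under $P_0$ only by a matrix of rank $O(\log n)$.*

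Let $\underline r=\underline\lambda/(\underline\lambda+\sigma^2)$ be the smallest reliability in $\mathcal P$. Apply Theorem 2 along arbitrary sequences, and apply Theorem 3 at an interior point with $\Sigma_Z=\lambda I$ and $\lambda$ slightly above $\underline\lambda$. This gives the following corollary.

**Corollary 1.** *Suppose $p/n\to c$. A uniformly root-$n$ consistent estimator of $\beta$ over $\mathcal P$ exists if $c<\underline r^2$ and does not exist if $c>\underline r^2$.*

We next consider the minimax risk
$$
\mathcal R_n=\inf_{\tilde\beta}\sup_{\mathcal P}\mathbb E|\tilde\beta-\beta|
$$
beyond the threshold. Define
$$
\mathcal I=[\underline\lambda+\sigma^2,\bar\lambda+\sigma^2],\qquad \Omega_c=\bigcup_{t\in\mathcal I}\{w\in\mathbb C:|w-t|<t\sqrt c\}.
$$
The set $\Omega_c$ is convex, and it contains $\sigma^2$ exactly when $c>\underline r^2$. Consider the harmonic function on $\Omega_c\setminus\mathcal I$ that equals $0$ on $\mathcal I$ and $1$ on $\partial\Omega_c$. Let $\omega\in(0,1)$ be its value at $\sigma^2$.

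**Theorem 4.** *Suppose $p/n\to c\in(\underline r^2,\infty)$. Then $\mathcal R_n\le n^{-\omega/2+o(1)}$. If also $p\ge n$, then*
$$
\mathcal R_n=n^{-\omega/2+o(1)},\qquad \omega=\frac{\mathcal F(s_*)}{\mathcal F(\sqrt c)},\qquad \mathcal F(x)=\int_{s_0}^x\frac{ds}{\sqrt{s(s-s_0)(c-s_0s)}},
$$
*where $s_0=(\bar\lambda-\underline\lambda)/(\bar\lambda+\sigma^2)$ and $s_*=\bar\lambda/(\bar\lambda+\sigma^2)$.*

For example, take exact controls, $p=2n$ and $\bar\lambda/\underline\lambda=2$. The minimax rate is then about $n^{-0.39}$. The exposure error $\sigma_U^2$ affects neither the threshold nor the exponent.

**Remark 2.** The upper bound follows Kong and Valiant (2018) in estimating a polynomial of the covariance without bias. The exact exponent comes from a variance bound in terms of the polynomial's values in the complex plane. The lower bound is related to the difficulty of detecting weak covariance spikes (Onatski, Moreira and Hallin, 2013). Complex analysis has been used to find minimax exponents in mixture models by Polyanskiy and Wu (2019).

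## 4 Discussion

In Gaussian linear models with $p\asymp n$, the comparison of $p_{\rm eff}$ with $n$ decides whether root-$n$ inference is possible without structural assumptions. For exact controls this is the comparison of $p$ with $n$. Thus, when $p/n$ tends to a limit above one, the remaining sparsity assumption of Cui et al. (2024) cannot simply be removed.

Two cases are not settled. We have not treated the boundary $p_{\rm eff}/n\to1$. For $\underline r^2<c<1$, we show that the rate is polynomial and strictly slower than root-$n$, but we do not identify its exponent. The proofs use normal errors, and all results are asymptotic.

## Appendix

### Proof of Theorem 1

We prove a statement that treats the two models symmetrically.

**Lemma 1.** *Assume (A2). Let $x_1=Zb+\xi_1$ and $x_2=m+\xi_2$. Here $b$ is deterministic with $\|b\|=O(1)$, and $m$ is a function of $Z$ with $\|m\|^2=O_p(n)$. The pairs $(\xi_{1i},\xi_{2i})$ are i.i.d. centered normal and independent of $(Z,\tilde U)$, with covariance $\varrho$ and with variances bounded away from $0$ and $\infty$. Then*
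$$
\frac{x_1^\top Qx_2-\varrho\operatorname{tr}Q}{[\{\|Qx_1\|^2\|Qx_2\|^2+(x_1^\top Q^2x_2)^2\}/\operatorname{tr}Q^2]^{1/2}}\xrightarrow{d} N(0,1),
$$
*and*
$$
\|Qx_1\|^2=(\operatorname{Var}\xi_{11}+\sigma^2\|b\|^2)\operatorname{tr}Q^2+O_p(\sqrt n).
$$

*Proof.* Rotating the controls preserves $Q$ and the law of $\tilde U$, so assume $b=(b_1,0,\dots,0)^\top$. Write $V=[v_1,V_-]$ with $v_1=Z_{\cdot1}+u$. Construct $Q_-(z)$ and the root $z_-$ of (1) from $V_-$. Block inversion gives
$$
Q(z)=Q_-(z)-\frac{Q_-(z)v_1v_1^\top Q_-(z)}{h(z)},\qquad h(z)=v_1^\top Q_-(z)v_1-nz\ge n\{\lambda_{\min}(S)-z\}. \tag{2}
$$
At $\hat z$ the two traces therefore differ by $O_p(1)$. The function $\sigma^2\operatorname{tr}Q_-(z)/n-z$ has slope at most $-1$, so $z_--\hat z=O_p(1/n)$. By (A2), $\|Q(z_-)-Q(\hat z)\|=O_p(1/n)$. We may thus evaluate everything at $z=z_-$, where $nz=\sigma^2\operatorname{tr}Q_-$.

Condition on $\mathcal G=\sigma(Z,V_-)$. The matrix $Q_-$ is $\mathcal G$-measurable with $\|Q_-\|=O_p(1)$, and $(u,\xi_1,\xi_2)$ is independent of $\mathcal G$. Also $\|Z_{\cdot1}\|^2=O_p(n)$. Each bilinear form below is therefore within $O_p(\sqrt n)$ of its conditional mean.

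By (2), $Qx_j=Q_-(x_j-v_1\hat b_j)$, where $\hat b_j=v_1^\top Q_-x_j/h$. Put
$$
e_1=x_1-v_1b_1=\xi_1-b_1u .
$$
Since $\mathbb E(v_1^\top Q_-e_1\mid\mathcal G)=-nzb_1$,
$$
\hat b_1-b_1=(v_1^\top Q_-e_1+nzb_1)/h=O_p(n^{-1/2}).
$$
Similarly $\hat b_2=b_2+O_p(n^{-1/2})$, where
$$
b_2=Z_{\cdot1}^\top Q_-m\big/Z_{\cdot1}^\top Q_-Z_{\cdot1}
$$
is $\mathcal G$-measurable and $O_p(1)$. Put $e_2=x_2-v_1b_2$. Then $\|Qx_j-Q_-e_j\|=O_p(1)$ for $j=1,2$, and
$$
x_2^\top Qx_1=x_2^\top Q_-e_1-\hat b_2(v_1^\top Q_-e_1+nzb_1)=e_2^\top Q_-e_1-nzb_1b_2+O_p(1).
$$

Let $N$ be the conditional covariance matrix of $(e_{1i},e_{2i})$. Then $N_{12}=\varrho+\sigma^2b_1b_2$, so
$$
x_1^\top Qx_2-\varrho\operatorname{tr}Q=e_2^\top Q_-e_1-N_{12}\operatorname{tr}Q_-+O_p(1).
$$
Given $\mathcal G$, the leading term is a centered Gaussian polynomial of degree two. Its variance is
$$
s_n^2=N_{11}\|Q_-(m-Z_{\cdot1}b_2)\|^2+(N_{11}N_{22}+N_{12}^2)\operatorname{tr}Q_-^2 .
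$$
This is at least a constant times $n$, because $\operatorname{tr}Q_-^2\ge n-p$. The quadratic part has operator norm $O_p(1)$, so each conditional cumulant of order at least three is $O_p(s_n^2)$. Asymptotic normality follows.

Finally, replace $Qx_j$ by $Q_-e_j$ and take conditional means. This gives the formula for $\|Qx_1\|^2$, and shows that the squared denominator is $s_n^2+O_p(\sqrt n)$. ∎

Under $H_0$, we have $R_i=g(Z_i)+\varepsilon_i-\beta U_i$ and $W_i=f(Z_i)+\eta_i+U_i$. Apply Lemma 1 to $(R,W)$ under (a) and to $(W,R)$ under (b), with $\varrho=-\beta\sigma_U^2$. This proves Theorem 1. ∎

### Proof of Theorem 2

The next lemma is a standard type of random matrix estimate. We prove it in a form that serves both sides of the threshold. Put $\epsilon_n=\sqrt{\log n/n}$.

**Lemma 2.** *Let $G$ be an $n\times p$ standard Gaussian matrix, and let $y_1,\dots,y_p$ lie in a fixed compact subset of $(0,\infty)$. Suppose that $\kappa=1-n^{-1}\sum y_i$ and $1-n^{-1}\sum y_i^2$ are bounded below by a positive constant. Put*
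$$
a_i=\kappa(1/y_i-1),\quad A=\operatorname{diag}(a_i),\quad H=G^\top G/n+A,\quad Q=I-GH^{-1}G^\top/n .
$$
*There are positive constants $c_1,C_1$ such that, with probability $1-O(n^{-2})$, $c_1I\preceq H\preceq C_1I$ and, uniformly in $i$,*
$$
(H^{-1})_{ii}=\frac{y_i}{\kappa}+O(\epsilon_n),\quad \frac{\operatorname{tr}Q}{n}=\kappa+O(\epsilon_n),\quad \frac{\operatorname{tr}Q^2}{n}=\frac{\kappa^2}{1-n^{-1}\sum y_i^2}+O(\epsilon_n).
$$

*Proof.* For $t>-\min_i a_i$, let
$$
d(t)=n^{-1}\sum_i(a_i+t)^{-1},\qquad \psi(t)=\{1+d(t)\}^{-1}-t .
$$
The function $\psi$ is concave, by concavity of the harmonic mean. We have $\psi(\kappa)=0$ and $\psi'(\kappa)=n^{-1}\sum y_i^2-1$, and $\psi''$ is bounded near $\kappa$. Hence $\psi(t)\ge2c_1>0$ at a point $t$ that is a small fixed distance below $\kappa$.

We use Gordon's comparison in the following form (Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3). Let $x$ range over a compact set of unit vectors, let $\chi$ be continuous, and let $\zeta\in\mathbb R^n$ and $\xi\in\mathbb R^p$ be independent standard normal vectors. Then
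$$
\mathbb P\{\min_x(\|Gx\|-\chi(x))<0\}\le2\,\mathbb P\{\min_x(\|\zeta\|-\xi^\top x-\chi(x))\le0\}.
$$
Take the unit vectors with $x^\top Ax\le c_1$, and $\chi(x)=\{n(c_1-x^\top Ax)\}^{1/2}$. The event on the left is $\lambda_{\min}(H)<c_1$. By Cauchy–Schwarz,
$$
n^{-1}\{\xi^\top x+\chi(x)\}^2\le\{1+n^{-1}\xi^\top(A+tI)^{-1}\xi\}(t+c_1).
$$
The right side concentrates at $\{1+d(t)\}(t+c_1)\le1-c_1$. Thus $H\succeq c_1I$ except with exponentially small probability. The upper bound on $H$ follows from the usual bound on $\|G\|$.

Let $G_i$ be the $i$th column, and construct $Q_{(i)}$ without it. As in (2), $Q-Q_{(i)}$ has rank one and bounded norm. Put $q_l=\operatorname{tr}Q^l/n$. The Hanson–Wright inequality and a union bound give
$$
G_i^\top Q_{(i)}^lG_i/n=q_l+O(\epsilon_n),\qquad l=1,2 .
$$
For $h_i=(H^{-1})_{ii}$, block inversion yields
$$
h_i^{-1}=a_i+q_1+O(\epsilon_n),\qquad (GH^{-1})_{\cdot i}=h_iQ_{(i)}G_i .
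$$
We also have the exact identities
$$
q_1=1-n^{-1}\sum_i(1-a_ih_i),\qquad Q-Q^2=GH^{-1}AH^{-1}G^\top/n .
$$
The first gives $q_1\{1+d(q_1)\}=1+O(\epsilon_n)$. So $q_1$ is bounded away from zero and $\psi(q_1)=O(\epsilon_n)$. The trace of the second gives $q_1-q_2=q_2\,n^{-1}\sum a_ih_i^2+O(\epsilon_n)$, which rearranges to
$$
q_1^2=-q_2\,\psi'(q_1)+O(\epsilon_n).
$$
Therefore $\psi'$ is negative and bounded away from zero at both $q_1$ and $\kappa$. By concavity the same holds between them. Hence $q_1=\kappa+O(\epsilon_n)$, and the three formulas follow. ∎

To prove Theorem 2, rotate so that $\Sigma=\Sigma_Z+\sigma^2I$ is diagonal. Apply Lemma 2 with $G=V\Sigma^{-1/2}$ and $y_i=1/r_i\ge1$. For $z_n=\kappa\sigma^2$,
$$
S-z_nI=\Sigma^{1/2}H\Sigma^{1/2},
$$
and the matrix $Q$ of the lemma is $Q(z_n)$. Thus $z_n$ solves (1) up to $O_p(\epsilon_n)$, and the slope bound gives $\hat z=z_n+O_p(\epsilon_n)$. This proves (A2), and also
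$$
(\operatorname{tr}Q)^2/\operatorname{tr}Q^2=(n-p_{\rm eff})\{1+o_p(1)\}.
$$

Lemma 1 with $x_1=x_2=W$ gives
$$
W^\top QW-\sigma_U^2\operatorname{tr}Q=\sigma_\eta^2\operatorname{tr}Q+O_p(\sqrt n).
$$
Apply its second assertion to $W$, to $Y-W\beta$ and to their sum. It follows that the squared denominator of $T_{DF}$ is $\sigma_\eta^4\,v\operatorname{tr}Q^2\,\{1+o_p(1)\}$ whenever $\beta^*-\beta\to0$. The numerator equals
$$
(\hat\beta-\beta^*)(W^\top QW-\sigma_U^2\operatorname{tr}Q).
$$
Both limits now follow from Theorem 1 applied at $\beta^*=\beta$. ∎

### Proof of Theorem 3

We use the following classical fact (Bagby, 1967; Saff and Totik, 1997, Chapter VIII). Let $E$ be a compact real interval. Let $F$ be a disjoint compact real interval, or a convex curve surrounding $E$. Let $u$ be harmonic in the region of the Riemann sphere between them, with $u=1$ on $E$ and $u=0$ on $F$. Then there are atomless probability measures $\nu_E$ on $E$ and $\nu_F$ on $F$, and constants $\mu>0$ and $C_*$, such that
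$$
\int\log|x-y|\,d(\nu_E-\nu_F)(y)=C_*-\mu u(x) \tag{3}
$$
on the closure of that region.

**Lemma 3.** *Let $E,F$ be disjoint compact real intervals, let $x_*\notin E\cup F$, and let $\alpha>u(x_*)/2$. There are $\tau>0$, a complex neighborhood of $E$, and functions*
$$
\phi_n(x)=\sum_{j=1}^k\frac{w_j}{x+J_j},\qquad k=O(\log n),\quad -J_j\in F,\quad w_j\in\mathbb R,
$$
*with the following properties. For large $n$, $\sum|w_j|\le n^{-\tau}$, and $|\phi_n|\le n^{-1/2-\tau}$ on the neighborhood. Moreover $n^\alpha|\phi_n(x_n)|\to\infty$ whenever $x_n\to x_*$.*

*Proof.* Let $b_0<\dots<b_l$ divide $F$ into $l$ cells of equal $\nu_F$-mass, and define $a_0<\dots<a_l$ likewise for $E$. Put
$$
\rho_l(x)=e^{-lC_*}\prod_{i=1}^l(x-a_i)\Big/\prod_{i=0}^l(x-b_i).
$$
By (3), $l^{-1}\log|\rho_l|\to-\mu u$ locally uniformly in $\mathbb C\setminus(E\cup F)$. Pairing each cell with its endpoint farther from $b_j$ gives
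$$
\sum_{i\ne j}\log|b_j-b_i|\ge l\int\log|b_j-y|\,d\nu_F(y).
$$
By (3) again, all residues of $\rho_l$ are at most $e^{o(l)}$ in absolute value.

For small $\tau$, take $l=\lceil\log n/\{2\mu(1-\tau)\}\rceil$ and $\phi_n=n^{-2\tau}\rho_l$. The maximum principle gives the required bound on $\{u>1-\tau\}$. Finally,
$$
|\phi_n(x_n)|=n^{-u(x_*)/\{2(1-\tau)\}-2\tau+o(1)},
$$
which suffices when $\tau$ is small. ∎

We now construct the priors. Parametrize a Gaussian linear model by $\Sigma_Z$, by $\Theta=[\theta,\beta\theta+\gamma]$ and by $M=\operatorname{Cov}\{(W_i,Y_i)\mid Z_i\}$. Then
$$
\beta=M_{12}/(M_{11}-\sigma_U^2). \tag{4}
$$
With $\Sigma=\Sigma_Z+\sigma^2I$, we have $V_i\sim N(0,\Sigma)$ and $(W_i,Y_i)^\top\mid V_i\sim N(\bar\Theta^\top V_i,T)$, where
$$
\bar\Theta=\Sigma^{-1}\Sigma_Z\Theta,\qquad T=M+\sigma^2\bar\Theta^\top\Sigma\Sigma_Z^{-1}\bar\Theta . \tag{5}
$$
A subscript $0$ denotes the value under $P_0$. Put $B=\sigma^2\Sigma_{Z,0}^{-1}$.

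Let $p=O(n)$ and $k=O(\log n)$. Let $A_1,\dots,A_k\succeq aI_p$ for a constant $a>0$. Give $G\in\mathbb R^{n\times p}$ and $\Gamma=[g_1,\dots,g_k]\in\mathbb R^{p\times k}$ the joint density proportional to
$$
\exp\Big\{-\tfrac12\|G\|_F^2-\tfrac12\sum_j\big(\|Gg_j\|^2+n\,g_j^\top A_jg_j\big)\Big\}. \tag{6}
$$
Both conditional laws are Gaussian.

- Given $\Gamma$, the rows of $G$ are independent $N(0,(I+\Gamma\Gamma^\top)^{-1})$. Thus $G=G_0(I+\Gamma\Gamma^\top)^{-1/2}$, where $G_0$ is standard Gaussian and independent of $\Gamma$.
- Given $G$, the $g_j$ are independent $N(0,H_j^{-1}/n)$, where $H_j=G^\top G/n+A_j$.

By the second property and Gaussian concentration, w.h.p.
$$
\big\|\Gamma^\top D\Gamma-\operatorname{diag}\{\operatorname{tr}(DH_j^{-1})/n\}\big\|+\|\Gamma^\top\Sigma_0^{-1/2}\Theta_0\|\le n^{-1/2}\log^2n,\qquad D\in\{I,B\}. \tag{7}
$$
In particular $\|\Gamma\|$ is bounded w.h.p.

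**Lemma 4.** *Suppose that deterministic numbers $m_j\le1-a$, $w_j$ and $\delta$ satisfy $\sum|w_j|\le n^{-\tau}$ for some $\tau>0$. Suppose also that w.h.p.*
$$
\max_j|\operatorname{tr}(BH_j^{-1})/n-m_j|\le n^{-1/2}\log n, \tag{8}
$$
$$
\Big\|\sum_jw_j\Big\{\frac{m_j}{1-m_j}I_n+\frac1nGH_j^{-1}G^\top\Big\}-\delta I_n\Big\|=o(n^{-1/2}). \tag{9}
$$
*Then there are two priors whose mixture laws for the data are at total variation distance $o(1)$. Under the first $\beta=\beta_0$, and under the second $\beta=\beta_0+\delta/(\sigma_{\eta,0}^2+\delta)$. Under both,*
$$
\Sigma=\Sigma_0^{1/2}(I+\Gamma\Gamma^\top)^{-1}\Sigma_0^{1/2},
$$
*where $\Gamma$ has its law under (6), conditioned on an event of probability $1-o(1)$. The parameters $\theta,\gamma,\sigma_\varepsilon^2,\sigma_\eta^2$ are within $o(1)$ of those of $P_0$.*

*Proof.* Note that (9) forces $\delta=o(1)$. Put $\ell=(1,\beta_0+1)^\top$ and $b_j^\pm=\max(\pm w_j,0)^{1/2}$. Define
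$$
\bar\Theta^\pm=\bar\Theta_0+\Sigma_0^{-1/2}\Gamma b^\pm\ell^\top,\qquad M^+=M_0,\qquad M^-=M_0+\delta\ell\ell^\top .
$$
Equation (4) gives the stated values of $\beta$.

By (7) and (8), $\Gamma^\top B\Gamma\preceq(1-a/2)I$ w.h.p. Then $\Sigma_Z=\Sigma-\sigma^2I$ is positive definite, and the Woodbury identity gives
$$
\sigma^2\Sigma_0^{-1/2}\Sigma\Sigma_Z^{-1}\Sigma_0^{-1/2}=B+B\Gamma(I-\Gamma^\top B\Gamma)^{-1}\Gamma^\top B. \tag{10}
$$
In particular $\Sigma_Z^{-1}\Sigma$ is bounded. The coefficients $\Theta^\pm=\Sigma_Z^{-1}\Sigma\bar\Theta^\pm$ satisfy
$$
\Theta^\pm-\Theta_0=\Sigma_Z^{-1}\Sigma\Sigma_0^{-1/2}\Gamma\big(b^\pm\ell^\top+\sigma^2\Gamma^\top\Sigma_0^{-1/2}\Theta_0\big)=o(1).
$$
Thus $(\Sigma_Z,\Theta^\pm,M^\pm)$ are valid parameters on a set of values of $\Gamma$ that has probability $1-o(1)$.

Insert (10) into (5), and use $B\Sigma_0^{1/2}\bar\Theta_0=\sigma^2\Sigma_0^{-1/2}\Theta_0$. By (7), (8) and $\|b^\pm\|^2\le n^{-\tau}$, the residual covariance is w.h.p. within $o(n^{-1/2})$ of the deterministic matrix
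$$
T^\pm=T_0+M^\pm-M_0+\sum_j(b_j^\pm)^2\frac{m_j}{1-m_j}\,\ell\ell^\top .
$$
Replacing it by $T^\pm$, and then removing the conditioning on $\Gamma$, changes each mixture by $o(1)$ in total variation.

In the two resulting mixtures, $V=G\Sigma_0^{1/2}$ has the same law. Given $V$, the matrix $[W,Y]$ is exactly Gaussian, with mean $V\bar\Theta_0$ and covariance
$$
T^\pm\otimes I_n+\ell\ell^\top\otimes\sum_j(b_j^\pm)^2\,GH_j^{-1}G^\top/n .
$$
Both covariances are bounded below by a positive multiple of the identity. By (9), their difference has Frobenius norm $o(1)$ w.h.p. The total variation distance therefore tends to zero. ∎

To prove Theorem 3, we apply Lemma 3 with $F=[-2J_0,-J_0]$ and $x_*=0$, where $J_0$ is a large constant. In both cases below $A_j\succeq(J_0-1)I$, so (7) gives $\|\Gamma\|^2\le C/J_0$ w.h.p. Hence $\Sigma-\Sigma_0$ has rank at most $k$, and its norm is below $\epsilon$ when $J_0$ is large. Since $u(0)<1$, we may choose $\alpha\in(u(0)/2,1/2)$. It remains to verify (8) and (9) with $n^\alpha|\delta|\to\infty$.

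*Case $\sigma>0$.* Rotate so that $\Sigma_0$ is diagonal. Put
$$
\Delta=p_{\rm eff}/n,\qquad y_i=1/(\Delta r_i).
$$
Then
$$
n^{-1}\sum y_i^2=1/\Delta,\qquad \kappa=1-n^{-1}\sum y_i=n^{-1}\sum(r_i^{-1}-1)y_i\ge\frac{\sigma^2}{\bar\lambda+\sigma^2}. \tag{11}
$$
Since $\liminf\Delta>1$, Lemma 2 applies to $G_0$. Let $A\succeq-I$ be the matrix defined there. Take $E=[c_1/2,2C_1]$, let $w_j,J_j$ be given by Lemma 3, and put $A_j=A+J_jI$.

The matrices $G^\top G/n$ and $G_0^\top G_0/n$ differ by a matrix of rank at most $2k$, whose norm is w.h.p. at most $C/J_0$. So $H=G^\top G/n+A$ has its spectrum in $E$ w.h.p. Consequently
$$
\Big\|\sum_jw_jGH_j^{-1}G^\top/n\Big\|=\|G\phi_n(H)G^\top/n\|=o(n^{-1/2}). \tag{12}
$$

Changing one row of $G_0$ changes $n^{-1}\operatorname{tr}\{B(G_0^\top G_0/n+A_j)^{-1}\}$ by $O(1/n)$. By the bounded differences inequality, these $k$ traces are w.h.p. within $O(\epsilon_n)$ of their means. Fix one realization $H_*$ of $G_0^\top G_0/n+A$ for which this and the conclusions of Lemma 2 hold. Define
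$$
m(J)=n^{-1}\operatorname{tr}\{B(H_*+JI)^{-1}\},\qquad m_j=m(J_j).
$$
Then $m_j\le1/2$ for large $J_0$. Replacing $G_0$ by $G$ changes the traces by $O(k/n)$, so (8) holds. By (12), condition (9) holds with
$$
\delta=\sum_jw_j\frac{m_j}{1-m_j}.
$$

Since $B=\operatorname{diag}(r_i^{-1}-1)$, Lemma 2 and (11) give $m(0)=1+o(1)$. The derivative of $m(-x)$ is bounded above and away from zero near $x=0$. Hence $m(-x_n)=1$ for some $x_n\to0$.

Write $m(J)=q^\top(H_*+JI)^{-1}q$ for a vector $q$ with $\|q\|^2=\operatorname{tr}B/n$. By the Sherman–Morrison formula and eigenvalue interlacing,
$$
\frac{m(J)}{1-m(J)}=q^\top(H_*-qq^\top+JI)^{-1}q=\frac{\pi_n}{x_n+J}+\int_E\frac{d\pi(x)}{x+J}.
$$
Here $\pi$ is a positive measure of bounded mass, and $\pi_n=1/|m'(-x_n)|$ is bounded away from zero. Therefore
$$
\delta=\pi_n\phi_n(x_n)+o(n^{-1/2}),
$$
and $n^\alpha|\delta|\to\infty$.

*Case $\sigma=0$.* Here $B=0$, and we take $m_j=0$ and $A_j=J_jI$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $\Gamma$. The matrix $\mathcal K=GG^\top/n$ satisfies
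$$
G_0\Pi G_0^\top/n\preceq\mathcal K\preceq G_0G_0^\top/n. \tag{13}
$$
Since $\liminf p/n>1$, its spectrum lies w.h.p. in a fixed compact interval $E\subset(0,\infty)$. Apply Lemma 4 with the weights $w_j/J_j$. Because
$$
GH_j^{-1}G^\top/n=I-J_j(\mathcal K+J_jI)^{-1}, \tag{14}
$$
the sum in (9) equals $\phi_n(0)I-\phi_n(\mathcal K)$. Thus we may take $\delta=\phi_n(0)$.

In both cases, Lemma 4 gives two asymptotically indistinguishable mixtures over $\mathcal N_\epsilon$, whose values of $\beta$ differ by at least $n^{-\alpha}$. ∎

### Proof of Theorem 4

**Lower bound.** Assume $p\ge n$, and put $t=\bar\lambda+\sigma^2$. Since $c\ge1$, the discs defining $\Omega_c$ are nested, so $\Omega_c=\{|w-t|<t\sqrt c\}$. Put
$$
s=1-w/t,\qquad x(s)=1+c-s-c/s .
$$
These maps send $\Omega_c$ conformally onto the Riemann sphere minus $E=[e_-,e_+]$, where $e_\pm=(1\pm\sqrt c)^2$. They send $\mathcal I$ to $[-\infty,x_0]$ and $\sigma^2$ to $x_*$, where $x_0=x(s_0)$ and $x_*=x(s_*)$.

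By the Schwarz–Christoffel formula, the harmonic measure of $E$ at a point $x\in(x_0,e_-)$ is proportional to
$$
\int_{x_0}^x\{(y-x_0)(e_--y)(e_+-y)\}^{-1/2}\,dy .
$$
The substitution $y=x(s)$ gives the stated formula for $\omega$.

Fix $\alpha\in(\omega/2,1/2)$. As a compact interval $F$ increases to $(-\infty,x_0)$, the value $u(x_*)$ decreases to $\omega$. Choose $F$ with $u(x_*)<2\alpha$, and take $\phi_n$ from Lemma 3.

Use Lemma 4 with $A_j=J_jI$, at the model with $\Sigma_{Z,0}=\bar\lambda I$, zero coefficients and $\sigma_\varepsilon^2=\sigma_\eta^2=1$. In the remaining formulas of the lower bound, replace $c$ by $p/n$. This moves $E$ and $x_*$ by $o(1)$, which Lemma 3 allows.

Define $s_j\in(0,s_0)$ by $x(s_j)=-J_j$. These numbers stay away from $0$ and $s_0$. Apply Lemma 2 to $G_0$ with all $y_i=s_j/c$, for which $A=J_jI$. Passing from $G_0$ to $G$ by the rank bound used above, we get w.h.p.
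$$
\operatorname{tr}H_j^{-1}/n=s_j/(1-s_j)+O(\epsilon_n),\qquad j=1,\dots,k .
$$
By (7), the eigenvalues of $\Sigma$ other than $t$ are $t(1-s_j)+o(1)$. So the priors lie in $\mathcal P$ w.h.p.

Since $B=(s_*^{-1}-1)I$, condition (8) holds with
$$
1-m_j=\frac{1-s_j/s_*}{1-s_j},
$$
which is bounded away from zero. With the weights $w_j/J_j$, identity (14) shows that the sum in (9) equals $\delta I-\phi_n(\mathcal K)$, where
$$
\delta=\sum_jw_jL(-J_j),\qquad L(x(s))=\frac{s}{(c-s)(1-s/s_*)} .
$$
By (13) and the standard bounds on extreme Gaussian singular values, the spectrum of $\mathcal K$ lies w.h.p. in any fixed neighborhood of $E$. Hence (9) holds.

The point $s=c$ is not in the disc $|s|<\sqrt c$. Thus $L$ is analytic outside $E$ except for a simple pole at $x_*$, and it vanishes at infinity. Its residue $\varpi$ is bounded away from zero. Cauchy's formula on a fixed contour close to $E$ gives
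$$
\delta=-\varpi\,\phi_n(x_*)-\frac1{2\pi i}\oint L(x)\phi_n(x)\,dx=-\varpi\,\phi_n(x_*)+o(n^{-1/2}).
$$
Therefore $n^\alpha|\delta|\to\infty$, and Lemma 4 yields $\mathcal R_n\ge n^{-\alpha}$ for large $n$. Let $\alpha\downarrow\omega/2$.

**Upper bound.** Now let $c>\underline r^2$ be arbitrary. Put $x_i=(W_i,Y_i)^\top$ and $D=\mathbb E\,V_ix_i^\top$, so that
$$
M=\mathbb E\,x_ix_i^\top-D^\top(\Sigma-\sigma^2I)^{-1}D .
$$
An unbiased estimator of $D^\top\Sigma^lD$ is the average, over distinct indices, of
$$
x_{i_0}(V_{i_0}^\top V_{i_1})\cdots(V_{i_l}^\top V_{i_{l+1}})\,x_{i_{l+1}}^\top .
$$
By linearity, this defines an unbiased estimator $\hat\Psi_P$ of $\Psi_P=D^\top P(\Sigma)D$ for every polynomial $P$.

**Lemma 5.** *Let $c''>c$ and $\deg P=O(\log n)$. Uniformly over $\mathcal P$,*
$$
\mathbb E\|\hat\Psi_P-\Psi_P\|\le Cn^{-1/2}\max_{\partial\Omega_{c''}}|P| .
$$

*Proof.* Let $O_i=(x_i^\top,V_i^\top)^\top$, $\Xi=\mathbb E\,O_iO_i^\top$ and $\Delta_i=O_iO_i^\top-\Xi$. Put
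$$
M(w)=\mathbb E\,x_ix_i^\top-D^\top(\Sigma-wI)^{-1}D,\qquad N_w=\operatorname{diag}\{0_{2\times2},(\Sigma-wI)^{-1}\}.
$$
Then $\Psi_P=(2\pi i)^{-1}\oint_{\partial\Omega_{c''}}P(w)M(w)\,dw$.

When $\Xi$ is replaced by $\Xi+\Delta$, the term of degree $j\ge1$ in an entry of $M(w)$ is
$$
(-1)^{j-1}a^\top\Delta(N_w\Delta)^{j-1}b .
$$
Here $a$ and $b$ are among the first two columns of $I-N_w\Xi$, and they are bounded on the contour. Expand $\hat\Psi_P$ using $O_iO_i^\top=\Xi+\Delta_i$. The average of a multilinear form over distinct indices depends only on its symmetrization. So an entry of $\hat\Psi_P-\Psi_P$ equals
$$
\sum_{j=1}^{\deg P+2}\frac{(-1)^{j-1}}{2\pi i}\oint P(w)\,\mathcal U_j(w)\,dw,
$$
where $\mathcal U_j$ is the average over distinct indices of
$$
\mathcal T(i_1,\dots,i_j)=a^\top\Delta_{i_1}N_w\Delta_{i_2}\cdots N_w\Delta_{i_j}b .
$$
Terms with different index sets are uncorrelated. Hence
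$$
\mathbb E|\mathcal U_j|^2=\frac1{n(n-1)\cdots(n-j+1)}\sum_{\pi}\mathbb E\,\mathcal T(1,\dots,j)\,\overline{\mathcal T(\pi_1,\dots,\pi_j)},
$$
where the sum is over permutations of $\{1,\dots,j\}$.

After whitening by $\Xi^{1/2}$, the covariance of entries $(\alpha_1,\alpha_2)$ and $(\alpha_3,\alpha_4)$ of $\Delta_i$ is $\delta_{\alpha_1\alpha_3}\delta_{\alpha_2\alpha_4}+\delta_{\alpha_1\alpha_4}\delta_{\alpha_2\alpha_3}$. The whitened matrix $\Xi^{1/2}N_w\Xi^{1/2}$ has rank $p$ and norm at most
$$
\max_{t\in\mathcal I}\frac{t}{|t-w|}\le(c'')^{-1/2}.
$$
A permutation, together with one of the two pairings for each $\Delta_i$, joins the $2(j-1)$ factors $N_w,\bar N_w$ into two open paths and some closed loops. Its contribution is at most $C(c'')^{-(j-1)}p^{\#\text{loops}}$.

Each loop alternates between $N_w$ and $\bar N_w$. Suppose that exactly $d$ of the $j-1$ factors $N_w$ do not lie in loops of length two. Then $\#\text{loops}\le j-1-d/2$. These $d$ factors cut the first product into $d+1$ blocks, and each block appears intact or reversed in the second product. The number of such configurations is therefore at most
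$$
\binom{j-1}{d}2^{d+1}(d+1)!\le2(d+1)(2j)^d .
$$
Since $j=O(\log n)$ and $p\asymp n$, summing over $d$ gives
$$
\mathbb E|\mathcal U_j|^2\le\frac Cn\Big(\frac{p}{nc''}\Big)^{j-1}.
$$
The square roots of these bounds sum to $O(n^{-1/2})$. ∎

It remains to choose $P$. Fix $c<c''<c'$, and let $\omega'$ be defined as $\omega$ with $c'$ in place of $c$. Apply (3) with $E=\mathcal I$ and $F=\partial\Omega_{c'}$, so that $u(\sigma^2)=1-\omega'$.

Let $\rho$ be a rational function with $l=\lceil\log n/(2\mu)\rceil$ zeros on $E$ and $l$ poles on $F$, whose empirical measures converge to $\nu_E$ and $\nu_F$. Normalize it by $\rho(\sigma^2)=1$. By (3) and the maximum principle,
$$
|\rho|\le n^{-\omega'/2+o(1)}\ \text{ on }\mathcal I,\qquad |\rho|\le n^{(1-\omega')/2+o(1)}\ \text{ on compact subsets of }\Omega_{c'} .
$$

The function $\{1-\rho(w)\}/(w-\sigma^2)$ is analytic in $\Omega_{c'}$. By the Bernstein–Walsh theorem (Walsh, 1969), a function analytic on a fixed neighborhood of a compact convex set has polynomial approximations whose error is at most its supremum times a factor decaying geometrically in the degree. Hence some $P$ of degree $O(\log n)$ approximates this function within $1/n$ on $\overline{\Omega_{c''}}$. In particular,
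$$
\sup_{t\in\mathcal I}\big|P(t)-(t-\sigma^2)^{-1}\big|\le n^{-\omega'/2+o(1)},\qquad \max_{\partial\Omega_{c''}}|P|\le n^{(1-\omega')/2+o(1)} .
$$

Put $\hat M=n^{-1}\sum_i x_ix_i^\top-\operatorname{Re}\hat\Psi_P$. The first inequality bounds its bias, and Lemma 5 with the second bounds its stochastic error. Thus
$$
\sup_{\mathcal P}\mathbb E\|\hat M-M\|\le n^{-\omega'/2+o(1)}.
$$
By (4), the estimator $\hat M_{12}/\max(\hat M_{11}-\sigma_U^2,1/K)$ has error at most $C\|\hat M-M\|$. Letting $c'\downarrow c$ gives $\omega'\to\omega$, which completes the proof. ∎
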